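# Optimal Membership Inference on Variances and Other Low-Degree Statistics of Correlated Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies usually report standard deviations next to means, and the measured features are usually correlated. Berrang, Ryan and Wooldridge recently bounded the error of every membership inference attack, but only when means alone are released and the features are independent Gaussians with equal variances in pool and population.

We consider the exact release of $k$ averages over $n$ independent records, where each averaged quantity is a polynomial of degree at most $d$ in Gaussian variables. For every population distribution, we determine the minimum error and the optimal ROC curve up to $Cn^{-c}$, with $C,c>0$ depending only on $d$. For large $n$ and $k\le n^{1+\eta}$, with $\eta=\eta(d)>0$, the release carries $(1+o(1))k/(2n)$ nats about a member. Without a disease signal, the means and standard deviations of $m$ arbitrarily correlated Gaussian features leave an error of at least $\Phi(-\sqrt{m/(2n)})-o(1)$, which is sharp. Correlation can nevertheless strengthen attacks at small false-positive rates. For this release we also prove a bound with explicit constants when $n\ge m+6$.

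## 1 Introduction

A membership inference attack (MIA) uses published statistics to decide whether a person took part in a study [2, 12, 23]. A publisher therefore needs a guarantee against all attacks. Berrang, Ryan and Wooldridge [3, Theorem 4.1] give one for the means of $m$ independent Gaussian features with variances $\sigma_j^2$, shifted by $\delta_j$ in a pool of size $n$:

$$\text{min error}\ \ge\ \frac12\left(1-\sqrt{\frac m4\log\frac n{n-1}+\frac14\sum_j\frac{\delta_j^2}{\sigma_j^2}}\right).\tag{1}$$

Their adversary also sees standard deviations, which (1) does not cover. They list the removal of independence, normality and equal variances as future work.

For Gaussian means alone, correlation is removed by whitening. This fails once standard deviations are released, since the sample variances of the original features do not determine those of the whitened ones. Classical normal approximation does not help either, because in the critical regime there are about as many statistics as people.

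**Contributions.** For statistics that are polynomials of bounded degree in Gaussian variables, we prove the following.

- We find the **minimum error and optimal ROC curve** up to $Cn^{-c}$, with a matching attack. The result is uniform in the number of features and statistics, the correlations and the population (Theorem 4.1(i)).
- We extend the **two-term bound** (1) to these releases, for large $n$ and $k\le n^{1+\eta}$. The underlying divergence is determined with its sharp constant (Theorem 4.1(ii)).
- We give an **explicit finite-sample bound** for means and standard deviations of correlated Gaussian features when $n\ge m+6$ (Theorem 4.2).
- We show that **correlation has two opposite effects**. For equicorrelated Gaussian features without a disease signal, it raises the limiting minimum error and also the limiting power at small false-positive rates (Corollary 4.5).

**Takeaway.** For large pools in this model, each non-redundant statistic leaks as much information on average as one Gaussian mean. Correlation decides how this leakage is spread over individuals.

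**Paper outline.** Sections 2 and 3 set up the problem. Section 4 states the results, Section 5 discusses earlier work, and Section 6 concludes. All proofs are in Appendix A.

## 2 Background

### 2.1 Polynomial Summary Statistics

Let $x_1,\dots,x_n\in\mathbb R^m$ be independent records with law $\pi_1$. The study publishes $\frac1n\sum_i f(x_i)$ for a map $f:\mathbb R^m\to\mathbb R^k$. After discarding redundant statistics, we assume that $f(x_1)$ has nonsingular covariance.

The release has **degree $d$** if $f(x_1)$ is distributed as a polynomial map of degree at most $d$ applied to a standard Gaussian vector of any finite dimension. For Gaussian records with any nonsingular covariance, examples are:

| Published quantities | $k$ | $d$ |
|---|---|---|
| Means | $m$ | 1 |
| Means and standard deviations | $2m$ | 2 |
| These, with skewness and kurtosis | $4m$ | 4 |
| Means and covariance matrix | $m(m+3)/2$ | 2 |

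Each row is equivalent to a list of averaged monomials. The definition also covers non-Gaussian features that are polynomial transforms of correlated Gaussians.

### 2.2 Notation

We standardize the statistics and the release by

$$y(x)=\operatorname{Cov}_{\pi_1}(f)^{-1/2}\big(f(x)-\mathbb E_{\pi_1}f\big),\qquad S_n=\sum_{i=1}^n y(x_i).$$

The *exposure* of a record $v$ is $r(v)=|y(v)|/\sqrt n$, so $\mathbb E_{\pi_1}r^2=k/n$. We write $\Phi$ for the standard normal distribution function, and FPR and TPR for false- and true-positive rates. The minimum error is the infimum of $\frac12(\mathrm{FPR}+1-\mathrm{TPR})$ over all tests.

## 3 Threat Model

**Setting.** The adversary knows $\pi_1$ and the population law $\pi_0$, and observes the release and a target record $v$. The hypotheses are:

- $H_0$: $v\sim\pi_0$, independently of the pool.
- $H_1$: $v=x_1$.

Let $Q$ and $P$ be the laws of $(v,S_n)$ under $H_0$ and $H_1$. The population $\pi_0$ is arbitrary. The *disease signal* is $L(v)=\log\frac{d\pi_1}{d\pi_0}(v)\in[-\infty,\infty]$.

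**Weaker adversaries.** Our adversary can simulate one who sees a noisy or partial target record, or a rounded or perturbed release. All lower bounds on error below therefore apply to those adversaries too.

## 4 Theoretical Analysis

We compare the problem with a *reference experiment*, in which the whole release is replaced by one number $U$:

- Under $H_0$, $v\sim\pi_0$ and independently $U\sim\mathcal N(0,1)$.
- Under $H_1$, $v\sim\pi_1$ and, given $v$, $U\sim\mathcal N(r(v),1)$.

**Theorem 4.1 (Optimal Membership Inference).** *For every $d\ge1$ there are $C,c,\eta,n_0>0$, depending only on $d$, such that the following holds for every release of degree $d$ and every $\pi_0$.*

*(i) For all $n,k\ge1$, every test in the real or the reference experiment is matched by a test in the other whose FPR is at most $Cn^{-c}$ larger and whose TPR is at most $Cn^{-c}$ smaller. Moreover,*

$$\left|\,\text{min error}-\frac12\mathbb E_{\pi_1}\Phi\!\left(-\frac r2-\frac Lr\right)-\frac12\mathbb E_{\pi_0}\Phi\!\left(-\frac r2+\frac Lr\right)\right|\le Cn^{-c}.\tag{2}$$

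*The minimum error is attained, up to $Cn^{-c}$, by declaring membership when*

$$L(v)+\frac{\langle y(v),S_n\rangle}{n}-\frac{|y(v)|^2}{2n}>0.\tag{3}$$

*(ii) If $n\ge n_0$ and $k\le n^{1+\eta}$, then*

$$D_{\rm KL}(P\|Q)=(1+\varepsilon)\frac k{2n}+D_{\rm KL}(\pi_1\|\pi_0)\quad\text{with }|\varepsilon|\le Cn^{-c},$$

*and consequently*

$$\text{min error}\ \ge\ \frac12\left(1-\sqrt{(1+Cn^{-c})\frac k{4n}+\frac12D_{\rm KL}(\pi_1\|\pi_0)}\right).$$

The set $\{r=0\}$ is $\pi_1$-null, and on it we take $L=L/r=-\infty$.

For the release used in [3], we also have a bound with no unspecified constants.

**Theorem 4.2 (Explicit Bound).** *Let $\pi_1$ be Gaussian with any nonsingular covariance, let $\pi_0$ be arbitrary, and let $n\ge m+6$. If all means and standard deviations are released, then*

$$\text{min error}\ \ge\ \frac12\left(1-\sqrt{\frac m4\log\frac n{n-1}+\frac m{2(n-m-5)}+\frac12D_{\rm KL}(\pi_1\|\pi_0)}\right).$$

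For example, with $m=466$, $n=5000$ and $\pi_0=\pi_1$, every attack has error at least $0.36$, whatever the correlations.

> **Assumptions and Tightness of Theorem 4.1**
>
> **The degree must be bounded.** Fix $n$, take $\pi_0=\pi_1=\mathcal N(0,1)$, and let $f$ take the values $(n+1)^i$, $1\le i\le K$, with equal probability. The sum reveals which values occur, giving an attack with TPR $1$ and FPR at most $n/K$. Polynomials approximate $f$ in $L^2$, and rounding removes a small approximation error. So one polynomial of high degree can make the minimum error arbitrarily small.
>
> **Part (ii) needs a restriction on $k$.** If all second moments of a nonsingular Gaussian are released and $m>n$, the release reveals the span of the records. The divergence is then infinite.
>
> **The rate is not optimized.** The proof gives $\eta=10^{-4}d^{-2}$ and $c=10^{-5}d^{-3}$. Theorem 4.1 is thus a uniform limit theorem and gives no numerical guarantee for small cohorts.

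### 4.1 Special Cases

In this subsection, $O(\cdot)$ hides constants depending only on $d$.

**Corollary 4.3 (No disease signal).** *If $\pi_0=\pi_1$, every release of degree $d$ satisfies*

$$\text{min error}\ \ge\ \Phi\!\left(-\tfrac12\sqrt{k/n}\right)-O(n^{-c}).$$

**Corollary 4.4 (The model of [3]).** *Let the features be independent, with laws $\mathcal N(\mu_j,\sigma_j^2)$ in the population and $\mathcal N(\mu_j+\delta_j,\sigma_j^2)$ in the pool. Put $k=m$ if means are released, and $k=2m$ if standard deviations are released too. Then*

$$\text{min error}=\Phi\!\left(-\frac12\sqrt{\frac kn+\sum_j\frac{\delta_j^2}{\sigma_j^2}}\right)+O(n^{-c}).$$

In particular, Corollary 4.3 is sharp. For $m=4n$ and no signal, (1) is vacuous. Corollary 4.3 gives a limiting error of at least $\Phi(-\sqrt2)\approx0.079$, even with standard deviations and arbitrary correlations.

**Corollary 4.5 (A common factor).** *Let $\pi_0=\pi_1$ be Gaussian with all pairwise correlations equal to a fixed $\rho\in[0,1)$. Release means and standard deviations, and let $n\to\infty$ with $m/n\to\gamma\in(0,\infty)$. Then, in distribution,*

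$$r^2\ \longrightarrow\ 2\gamma\,\frac{1+\rho g^2}{1+\rho},\qquad g\sim\mathcal N(0,1).$$

*For $\rho>0$, the limiting minimum error is strictly larger than for $\rho=0$. So is the limiting optimal TPR at every sufficiently small positive FPR.*

### 4.2 Interpretation

For large pools, the risk to a target depends on two numbers. The signal $L(v)$ is available before anything is published. The exposure $r(v)$ measures what publication adds. The average of $r^2$ over the pool distribution is always $k/n$, but its spread depends on the correlations. In Corollary 4.5, standard deviations mainly expose people with an unusual value of the common factor.

The proof of Theorem 4.1 starts from the fact that the leakage is the entropy increment $h(S_n)-h(S_{n-1})$. After smoothing with Gaussian noise, the linear attack gives a lower bound on every such increment. These lower bounds add up to almost the largest entropy that the covariance allows, which leaves no room for a better attack.

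The main difficulty is to remove the smoothing when there may be fewer people than statistics. We do this by showing that the Jacobian of many orthonormal low-degree polynomials is far from every low-rank matrix (Lemma A.1).

## 5 Related Work

**MIAs on means.** Following Homer et al. [12], Sankararaman et al. [23] obtained the Gaussian ROC curve with separation $\sqrt{m/n}$ for independent binary features. Backes et al. [2] treated miRNA data, and Dwork et al. [7] treated distorted means. Haghifam et al. [9] studied Gaussian means with unknown covariance, and Oakley et al. [22] studied dependent binary attributes. The means-only case of Corollary 4.4 is a routine Gaussian calculation, included for comparison.

**Closest results.** Azize and Basu [1] derive the asymptotically optimal attack on a fixed target for means of independent coordinates. The Mahalanobis exposure and the last two terms of (3) appear in their work. They propose an extension to nonlinear estimators and leave its rigorous justification open. Leemann et al. [16] obtain related curves from a normal approximation of averaged gradients. Murakonda et al. [19] derive an approximate parameter-counting rule for Bayesian networks by matching two moments. Theorem 4.1 proves optimality among all tests, for a random target and nonlinear statistics with unrestricted correlations. We know of no earlier proof of this, even for means and standard deviations.

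**Central limit theorems.** Elkordy et al. [8] bound the leakage of sums using entropic central limit theorems. Maitre's dimension-free theorem [17] needs a Poincaré inequality and summands of finite relative entropy. Our summands may be singular. In Corollary 4.5 with $\rho>0$, their Poincaré constant also grows at least linearly in $k$, as the test function $|y|^2$ shows. The theorems for Wishart matrices and tensors in [4, 18] give full Gaussian approximation, but need many more summands than statistics.

**Techniques.** Combining Gaussian smoothing, integration by parts and polynomial anticoncentration follows Nourdin, Peccati and Swan [21]. Random restrictions of Jacobians appear in Kane [14], and elementary symmetric functions of spectra in Herry et al. [11]. We also borrow Gaussian sketching [10], spectral potential arguments [24], Gaussian decoding under non-Gaussian noise [15], and the monotonicity of entropy increments [13].

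## 6 Conclusion

For bounded-degree statistics of Gaussian variables, membership inference on a large pool reduces to one Gaussian observation whose mean is the target's exposure. This settles the asymptotic error for means and standard deviations of correlated Gaussian features.

**Limitations and future work.** The convergence rate is very slow, and the explicit bound needs $n\ge m+6$. Neither theorem gives a numerical guarantee for the small cohorts of [3]. Discrete and log-normal features are not covered. The largest admissible $\eta$ remains open.

## A Proofs

Constants $C,c>0$ depend only on $d$ and may change between lines. "Large $n$" means $n\ge n_0(d)$. We fix

$$\kappa=\frac1{192d},\qquad \eta=\frac1{10^4d^2},\qquad\text{so that } 2\eta<\frac{\kappa}{24d}.$$

The Euclidean and Hilbert–Schmidt norms are written $|\cdot|$, the operator norm $\|\cdot\|$, and the $L^a$ norm $\|\cdot\|_a$. We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. The Fisher information of a vector $X$ with density $p$ is $J(X)=\mathbb E|\nabla\log p(X)|^2$.

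Let $G$ be standard Gaussian in $\mathbb R^N$. Call a polynomial map $\varphi:\mathbb R^N\to\mathbb R^k$ of degree at most $d$ *isotropic* if $\varphi(G)$ has mean zero and identity covariance. If $O$ has orthonormal columns, then $O^\top\varphi$ is again isotropic.

By assumption, we may realize $Y_i=y(x_i)$ as $\varphi(G_i)$ for an isotropic $\varphi$. Put $A_i=D\varphi(G_i)$, and let $Z$ be an independent standard Gaussian vector in $\mathbb R^k$.

### A.1 Standard Tools

**(T1) Hypercontractivity [20].** A scalar or vector polynomial $p(G)$ of degree at most $D$ satisfies $\|p\|_a\le(a-1)^{D/2}\|p\|_2$ for $a\ge2$. Hence $\Pr(|p|>u\|p\|_2)\le C_D\exp(-c_Du^{2/D})$.

**(T2) Hermite expansion [20].** For scalar $p$ of degree at most $D$, we have $\operatorname{Var}p\le\mathbb E|\nabla p|^2\le D\operatorname{Var}p$ and $\mathbb E|\nabla^2p|^2\le D^2\operatorname{Var}p$. In particular, $I_k\preceq\mathbb EA_iA_i^\top\preceq dI_k$.

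**(T3) Carbery–Wright [5].** For nonzero scalar $p$ of degree at most $D$, we have $\Pr(|p|\le\epsilon\|p\|_2)\le C_0D\epsilon^{1/D}$, with $C_0$ universal.

**(T4) Gaussian matrices [6].** If $\Gamma$ is an $R\times q$ standard Gaussian matrix and $q\ge16R$, then $\Gamma\Gamma^\top\succeq(q/4)I_R$ with probability at least $1-e^{-q/32}$.

**(T5) Matrix Chernoff [25].** Let $X_i$ be independent $k\times k$ matrices with $0\preceq X_i\preceq bI$ and $\|\sum\mathbb EX_i\|\le\mu$. Then $\Pr(\|\sum X_i\|\ge u)\le k(e\mu/u)^{u/b}$ for $u\ge\mu$.

**(T6) Integration by parts [20].** For a smooth bounded vector field $b$ with polynomially bounded derivative, let $\nabla^*b=\langle G,b\rangle-\operatorname{div}b$. Then $\mathbb E(\nabla^*b)^2\le\mathbb E|b|^2+\mathbb E|Db|^2$. Also $\mathbb E\langle\nabla g,b\rangle=\mathbb E[g\nabla^*b]$ for smooth $g$ with polynomially bounded gradient.

### A.2 The Jacobian Is Far from Low Rank

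For a matrix $A$, let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $AA^\top$, and put $\tau_R(A)=\sum_{l>R}a_l$.

**Lemma A.1.** *If $\varphi:\mathbb R^N\to\mathbb R^k$ is isotropic, $R\ge1$ is an integer and $k\ge CR^d$, then $\mathbb E\,\tau_R(D\varphi(G))\ge ck$.*

*Proof.* By adding unused variables, assume $N\ge R$. Let $q=C_1R$, with an integer $C_1=C_1(d)\ge16$ chosen at the end. Take independent standard Gaussian vectors $H,g_1,g_1',\dots,g_q,g_q'$ in $\mathbb R^N$ and independent uniform angles $\omega_1,\dots,\omega_q$. For $u\in[0,1]$ define

$$x(\omega)=\frac1{\sqrt q}\sum_{l=1}^q(g_l\cos\omega_l+g_l'\sin\omega_l),\qquad X_u=\sqrt{1-u}\,x(\omega)+\sqrt u\,H.$$

Let $\Xi$ be the $N\times q$ matrix with columns $\xi_l=-g_l\sin\omega_l+g_l'\cos\omega_l$. By rotation invariance, $X_u$ and $\Xi$ are independent and standard Gaussian.

**A random projection.** Write $\varphi=\varphi_1+\dots+\varphi_d$ for the Hermite decomposition. Let $\Pi$ project onto the orthogonal complement of the span of all vectors $\varphi_i(x(\omega))$, as $i$ and $\omega$ vary. It depends only on the $g_l,g_l'$.

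Each $\varphi_i(x(\omega))$ is a polynomial of degree at most $d$ in $2q$ sines and cosines. The span therefore has dimension at most $d(2q+1)^d$, which is at most $k/2$ when $k\ge CR^d$.

Put $\psi=\Pi\varphi(X_u)$ and $F(u)=\mathbb E|\psi|^2$. Since $H$ is independent of $\Pi$, we have $F(1)=\mathbb E\operatorname{tr}\Pi\ge k/2$.

The function $(a,b)\mapsto\mathbb E|\Pi\varphi(ax(\omega)+bH)|^2$ is a polynomial of degree at most $2d$. It is even in $b$ by the symmetry of $H$. It is even in $a$ because adding $\pi$ to all angles negates $x(\omega)$ and leaves $\Pi$ unchanged. Hence $F$ is a polynomial of degree at most $d$.

Let $u_0=1/(32d^2)$. Chebyshev's extremal inequality gives $F(1)\le(4/u_0)^d\max_{[0,u_0]}F$. We can thus fix $u\in[0,u_0]$ with

$$F(u)\ge(u_0/4)^d\,k/2.\tag{4}$$

**Two derivative estimates.** Let $A=D\varphi(X_u)$. Mehler's formula gives $\mathbb E_H\psi=\Pi\sum_i(1-u)^{i/2}\varphi_i(x(\omega))=0$. Applying (T2) in the variable $H$ yields $F(u)\le u\,\mathbb E|\Pi A|^2$, so

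$$32d^2F(u)\le\mathbb E|\Pi A|^2.\tag{5}$$

As a function of $\omega$, $\psi$ is a trigonometric polynomial whose frequencies have $\ell_1$ norm at most $d$. Parseval's identity gives $\sum_l\mathbb E|\partial_{\omega_l}\psi|^2\le d^2F(u)$. Since $\partial_{\omega_l}\psi=\sqrt{(1-u)/q}\,\Pi A\xi_l$, we get

$$q^{-1}\mathbb E|\Pi A\Xi|^2\le2d^2F(u).\tag{6}$$

**Comparison.** Let the columns of $O$ be the top $R$ right singular vectors of $A$. Put $A'=AOO^\top$ and $A''=A-A'$. Then $|A''|^2=\tau_R(A)$ and $|\Pi A|^2\le|\Pi A'|^2+\tau_R(A)$.

Given $A$, the matrix $O^\top\Xi$ is standard Gaussian. On the event in (T4), for every projection $\Pi$,

$$|\Pi A'|^2\le\frac4q|\Pi A'\Xi|^2\le\frac8q|\Pi A\Xi|^2+\frac8q|A''\Xi|^2.$$

Off that event we use $|\Pi A'|^2\le|A|^2$. We have $\mathbb E|A''\Xi|^2=q\,\mathbb E\tau_R(A)$ and $\mathbb E|A|^2\le dk$. With (6), this gives

$$\mathbb E|\Pi A|^2\le16d^2F(u)+9\,\mathbb E\tau_R(A)+dk\,e^{-q/32}.$$

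By (4) and (5), $9\,\mathbb E\tau_R(A)\ge\big(8d^2(u_0/4)^d-de^{-q/32}\big)k$. A large enough $C_1$ completes the proof. ∎

**Lemma A.2.** *If $\varphi$ is isotropic and $k\ge CR^d$, then for $0<\epsilon\le1$,*

$$\Pr\big(\tau_R(D\varphi(G))\le\epsilon k\big)\le CR\,\epsilon^{1/(6d)}.$$

*Proof.* Let $A=D\varphi(G)$, and let $e_{2R}$ be the elementary symmetric polynomial of order $2R$ in the eigenvalues $a_l$. It is a sum of principal minors of $AA^\top$, so it is a polynomial in $G$ of degree at most $4Rd$. Put $T=((2R)!\,e_{2R})^{1/(2R)}$.

The quantity $(2R)!\,e_{2R}$ is a sum over ordered tuples of distinct indices. Summing one index at a time gives $T\ge\tau_{2R}(A)$. Lemma A.1 then implies $\|T^{2R}\|_2\ge(\mathbb ET)^{2R}\ge(ck)^{2R}$. By (T3),

$$\Pr(T\le uk)\le CR\,u^{1/(2d)}\qquad(u>0).$$

In a set of $2R$ indices, the largest $R$ all exceed $R$. Hence $e_{2R}\le|A|^{2R}\tau_R(A)^R/(R!)^2$, and so $T^2\le4|A|^2\tau_R(A)$.

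If $\tau_R(A)\le\epsilon k$, then either $T\le2\epsilon^{1/3}k$ or $|A|^2>\epsilon^{-1/3}k$. These events have probability at most $CR\epsilon^{1/(6d)}$ and $d\epsilon^{1/3}$, respectively. ∎

### A.3 Smoothness of the Release

**Lemma A.3.** *Let $n$ be large and $k\le n^{1+2\eta}$. The smallest eigenvalue $\lambda$ of $M=\sum_{i\le n}A_iA_i^\top$ satisfies $\|1/\lambda\|_4\le Cn^{3\kappa-1}$.*

*Proof.* Put

$$\nu=\lfloor n/2\rfloor,\qquad j=\lfloor\nu/(8d)\rfloor,\qquad R=\lceil32k/\nu\rceil\le Cn^{2\eta}.$$

Let $M'$ and $M''$ be the sums of $A_iA_i^\top$ over the first and second blocks of $\nu$ indices. Fix $0<t\le n^{-\kappa}$. Each of the next three steps excludes an event of probability at most $Ct^{13}$.

**Step 1: $\|M'\|,\|M''\|\le\nu/t$.** Since $n\le t^{-1/\kappa}$, (T1) with a large fixed moment shows that all $|A_i|^2\le kt^{-1/2}$, except with probability $Ct^{13}$. Apply (T5) to the matrices $A_iA_i^\top\mathbf 1\{|A_i|^2\le kt^{-1/2}\}$. For each block, the failure probability is at most $k(edt)^{\nu/(k\sqrt t)}$. The exponent is at least $cn^{\kappa/2-2\eta}$, and $k\le t^{-2/\kappa}$. So this is at most $t^{13}$ for large $n$.

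**Step 2: $M'$ has fewer than $j$ eigenvalues in $[0,t\nu]$.** We may assume $k\ge j$. Let $M_i=\sum_{l\le i}A_lA_l^\top$. Let the columns of $O_i$ be orthonormal eigenvectors for the $j$ smallest eigenvalues of $M_{i-1}$. Call $i\le\nu$ *good* if $\tau_R(O_i^\top A_i)\ge\tau:=j\sqrt t$.

Given the past, $O_i^\top\varphi$ is a fixed isotropic map, and $j\ge CR^d$ for large $n$. By Lemma A.2, the conditional probability that $i$ is not good is at most $CRt^{1/(12d)}\le t^{1/(24d)}$. So at least $\nu/2$ indices are good, except with probability $2^\nu t^{\nu/(48d)}\le t^{13}$.

Suppose that $M'$ nevertheless has $j$ eigenvalues at most $b:=t\nu$. Then so does every $M_{i-1}\preceq M'$, which gives $(M_{i-1}+bI)^{-1}\succeq O_iO_i^\top/(2b)$. With $a_l$ the squared singular values of $O_i^\top A_i$,

$$\log\frac{\det(M_i+bI)}{\det(M_{i-1}+bI)}=\log\det\big(I+A_i^\top(M_{i-1}+bI)^{-1}A_i\big)\ge\sum_l\log\Big(1+\frac{a_l}{2b}\Big).$$

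For good $i$, the last sum is at least $R\log(1+\tau/(2bR))$. Indeed, if $a_R\ge\tau/R$, the first $R$ terms suffice. Otherwise, concavity bounds each term with $l>R$ below by $(Ra_l/\tau)\log(1+\tau/(2bR))$, and we sum these.

For large $n$, we have $\tau/(2bR)=t^{-1/2}j/(2\nu R)\ge t^{-1/4}$. All increments are nonnegative, so

$$\log\det(I+M'/b)\ge\frac{\nu R}2\log(1+t^{-1/4})\ge16k\log(1+t^{-1/4}).$$

By Step 1, the left side is at most $k\log(1+t^{-2})\le8k\log(1+t^{-1/4})$. This is a contradiction.

**Step 3: $M''$ covers the remaining directions.** Condition on a first block for which Step 2 holds. Let $V$ be the spectral subspace of $M'$ for $[0,t\nu]$, so $\dim V<j$. Choose a $t$-net of its unit sphere with at most $(3/t)^j$ points.

For a fixed unit vector $\theta$, (T2) and (T3) give $\Pr(|A_i^\top\theta|^2\le8t)\le Ct^{1/(2d)}$. If $\theta^\top M''\theta<4t\nu$, this event occurs for at least half of the second block. Hence all net points satisfy $\theta^\top M''\theta\ge4t\nu$, except with probability

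$$(3/t)^j\,2^\nu\big(Ct^{1/(2d)}\big)^{\nu/2}\le\big(Ct^{1/(8d)}\big)^\nu\le t^{13}.$$

By Step 1, every unit $\theta\in V$ then has $|(M'')^{1/2}\theta|\ge2\sqrt{t\nu}-t\sqrt{\nu/t}=\sqrt{t\nu}$.

**Conclusion.** Split a unit vector in $\mathbb R^k$ as $\theta=\theta_V+\theta_\perp$. If $|\theta_\perp|\ge t/4$, then $\theta^\top M'\theta\ge t^3\nu/16$. Otherwise,

$$|(M'')^{1/2}\theta|\ge\tfrac34\sqrt{t\nu}-\tfrac t4\sqrt{\nu/t}=\tfrac12\sqrt{t\nu}.$$

Thus $\Pr(\lambda<t^3\nu/16)\le Ct^{13}$ for all $0<t\le n^{-\kappa}$. Integrating this tail gives $\mathbb E(\nu/\lambda)^4\le Cn^{12\kappa}$. ∎

**Lemma A.4.** *For large $n$, $k\le n^{1+2\eta}$ and every $s>0$, we have $J(S_n+\sqrt sZ)\le Ckn^{6\kappa-1}$.*

*Proof.* View $W=S_n+\sqrt sZ$ as a function of $(G_1,\dots,G_n,Z)$. Its Jacobian is $\mathcal A=[A_1,\dots,A_n,\sqrt sI]$. Put $M_s=\mathcal A\mathcal A^\top=M+sI$ and $B=\mathcal A^\top M_s^{-1}$. Then $\mathcal AB=I$, $\|B\|^2\le1/\lambda$ and $|B|^2\le k/\lambda$.

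Since $s>0$, (T6) applies to each column $B_a$. It gives $\mathbb E\,\partial_ag(W)=\mathbb E[g(W)\nabla^*B_a]$ for smooth compactly supported $g$. The score of $W$ therefore has coordinates $-\mathbb E[\nabla^*B_a\mid W]$, and

$$J(W)\le\mathbb E|B|^2+\mathbb E|DB|^2.$$

For each partial derivative,

$$\partial B=(I-B\mathcal A)(\partial\mathcal A)^\top M_s^{-1}-B(\partial\mathcal A)B.$$

Here $I-B\mathcal A$ is an orthogonal projection, so $|\partial B|\le2|\partial\mathcal A|/\lambda$. Hence $|DB|^2\le4\lambda^{-2}\sum_i|D^2\varphi(G_i)|^2$. By (T1) and (T2), the last sum has $L^2$ norm at most $Cnk$. Cauchy–Schwarz and Lemma A.3 now give $J(W)\le Ckn^{3\kappa-1}+Cnk\,n^{6\kappa-2}$. ∎

### A.4 Entropy of the Release

For $b\ge1$, define a score and its truncation:

$$\ell_b(y,w)=\frac{\langle y,w\rangle}b-\frac{|y|^2}{2b},\qquad\bar\ell_b=\min\{\ell_b,\,b^{1/(4d)}\}\,\mathbf 1\{|y|\le b^{5/8}\}.$$

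**Lemma A.5.** *Let $j\ge1$, $s\ge0$, $b=j+s$ and $k\le b^{1+1/(8d)}$. Let $W=S_j+\sqrt sZ$, and let $Y_0$ be an independent copy of $Y_1$. Then*

$$I(Y_1;W)\ \ge\ \mathbb E\bar\ell_b(Y_1,W)-\log\mathbb Ee^{\bar\ell_b(Y_0,W)}\ \ge\ \frac k{2b}-\frac{Ck^{3/2}}{b^2}.$$

*Proof.* The first inequality is the Donsker–Varadhan inequality.

**Member term.** The variable $\ell_b(Y_1,W)$ is a polynomial of degree at most $2d$ with mean $k/(2b)$. Its $L^2$ norm is at most $C(k/b+\sqrt{k/b})\le Cb^{1/(8d)}$. Also $\|Y_1\|_2\le b^{9/16}$. By (T1), the truncation changes its value with probability at most $C\exp(-cb^c)$. Since $|\ell_b-\bar\ell_b|\le|\ell_b|$, Cauchy–Schwarz gives

$$\mathbb E\bar\ell_b(Y_1,W)\ge k/(2b)-C/b^2.$$

**Non-member term.** Fix $y$ with $|y|\le b^{5/8}$. The variables $\zeta_i=\langle y,Y_i\rangle/b$ are centered, with standard deviation $\sigma=|y|/b\le b^{-3/8}$. Let $E$ be the event that $\zeta_1,\dots,\zeta_j\le1$. By (T1), $\Pr(E^c)\le Cb\exp(-cb^{3/(4d)})$. Since $\bar\ell_b\le b^{1/(4d)}$, the event $E^c$ contributes at most $C/b^2$ to $\mathbb Ee^{\bar\ell_b(y,W)}$.

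For all real $z$, $e^{\min(z,1)}\le1+z+z^2/2+|z|^3$. Hence $\mathbb Ee^{\min(\zeta_i,1)}\le\exp(\sigma^2/2+C\sigma^3)$. By independence,

$$\mathbb E\big[e^{\ell_b(y,W)}\mathbf 1_E\big]\le\exp\Big(\frac{(j+s)\sigma^2}2+Cj\sigma^3-\frac{|y|^2}{2b}\Big)\le e^{C|y|^3/b^2}\le1+\frac{C|y|^3}{b^2}.$$

The last step uses $|y|^3\le b^2$. For $|y|>b^{5/8}$ we have $e^{\bar\ell_b}=1$. Averaging over $y=Y_0$, with $\mathbb E|Y_0|^3\le Ck^{3/2}$, gives $\mathbb Ee^{\bar\ell_b(Y_0,W)}\le1+Ck^{3/2}/b^2$. ∎

**Lemma A.6.** *For large $n$ and $k\le n^{1+2\eta}$, the vector $S_n$ has a density, and*

$$0\le\frac k2\log(2\pi en)-h(S_n)\le Ck\,n^{-1/(32d)}.$$

*Proof.* The left inequality holds because Gaussians maximize entropy for a given covariance.

Put $s=n^{1-1/(16d)}$, so that $k\le s^{1+1/(8d)}$. For $j\ge1$,

$$h(S_j+\sqrt sZ)-h(S_{j-1}+\sqrt sZ)=I(Y_1;S_j+\sqrt sZ).$$

We sum Lemma A.5 over $1\le j\le n$, starting from $h(\sqrt sZ)=\frac k2\log(2\pi es)$. Since $\sum_j(j+s)^{-1}\ge\log\frac{n+s}s-\frac1s$ and $\sum_j(j+s)^{-2}\le\frac1s$, we obtain

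$$h(S_n+\sqrt sZ)\ge\frac k2\log(2\pi en)-\frac{Ck^{3/2}}s.$$

De Bruijn's identity states that $\frac d{du}h(S_n+\sqrt uZ)=\frac12J(S_n+\sqrt uZ)$. With Lemma A.4 it gives, for $0<u<s$,

$$h(S_n+\sqrt uZ)\ge\frac k2\log(2\pi en)-\frac{Ck^{3/2}}s-Cskn^{6\kappa-1}.$$

Both error terms are at most $Ckn^{-1/(32d)}$. Now let $u\to0$. Second moments converge, and relative entropy to a Gaussian is weakly lower semicontinuous. Hence $S_n$ has a density and satisfies the same bound. ∎

### A.5 Proof of Theorem 4.1

**Total divergence.** Let $n$ be large and $k\le n^{1+\eta}$. Put $\mathcal I_j=I(Y_1;S_j)$. The release depends on $x_1$ only through $Y_1$, so the chain rule gives

$$D_{\rm KL}(P\|Q)=\mathcal I_n+D_{\rm KL}(\pi_1\|\pi_0).$$

By data processing, $\mathcal I_j$ is nonincreasing in $j$. Lemma A.6 applies to every sample size in $[n/2,n]$. Take $l=\lceil n^{1-1/(64d)}\rceil\le n/2$. For $n-l<j\le n$ we have $\mathcal I_j=h(S_j)-h(S_{j-1})$, so

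$$l\,\mathcal I_n\le h(S_n)-h(S_{n-l})\le\frac k2\log\frac n{n-l}+Ckn^{-1/(32d)}.$$

Since $\log\frac n{n-l}\le\frac ln+\frac{l^2}{n^2}$, it follows that

$$\mathcal I_n\le\frac k{2n}\big(1+Cn^{-1/(64d)}\big).\tag{7}$$

Lemma A.5 with $s=0$ gives $\mathcal I_n\ge\frac k{2n}(1-C\sqrt k/n)$. This proves the divergence formula. The minimum error equals $\frac12(1-\mathrm{TV}(P,Q))$, so Pinsker's inequality completes part (ii).

**Threshold tests.** For part (i) we may assume that $n$ is large, by increasing $C$. In the real experiment, define $U=\langle\theta,S_n\rangle/\sqrt n$ with $\theta=y(v)/|y(v)|$. If $y(v)=0$, use any fixed unit vector $\theta$. A *threshold test* declares membership when $U>a(v)$, for a measurable function $a$ with values in $[-\infty,\infty]$.

Condition on $v$. Under $H_0$ we have $U=n^{-1/2}\sum_{i=1}^n\langle\theta,Y_i\rangle$. Under $H_1$ we have $U=r(v)+n^{-1/2}\sum_{i=2}^n\langle\theta,Y_i\rangle$. The summands have unit variance and third absolute moment at most $C$, uniformly in $\theta$. By the Berry–Esseen theorem, the FPR and TPR of any threshold test differ between the two experiments by at most $C/\sqrt n$. This holds for all $k$ and $\pi_0$.

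**From the reference to the real experiment.** Apply the Neyman–Pearson lemma for each $v$. It replaces any reference test by a threshold test with the same FPR and no smaller TPR. We use that threshold test in the real experiment.

**From the real to the reference experiment, $k\le n^{1+\eta}$.** Let $\bar P$ be the probability measure with density proportional to $\exp\bar\ell_n(y(v),S_n)$ with respect to $\pi_1\otimes\operatorname{law}(S_n)$. Lemma A.5 and (7) give

$$D_{\rm KL}(P\|\bar P)=\mathcal I_n-\mathbb E\bar\ell_n(Y_1,S_n)+\log\mathbb Ee^{\bar\ell_n(Y_0,S_n)}\le Cn^{\eta-1/(64d)}.$$

Hence $\mathrm{TV}(P,\bar P)\le Cn^{-c}$.

Take any real test. For each $v$, choose $a(v)$ so that $\{U>a(v)\}$ has the same probability under $\operatorname{law}(S_n)$ as the test has of declaring membership. This is possible because a nonconstant Gaussian polynomial has no atoms. The FPR is unchanged.

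Since $\ell_n=rU-r^2/2$, the density of $\bar P$ is nondecreasing in $U$ for each $v$. By the Neyman–Pearson lemma, the replacement does not reduce the power under $\bar P$. It therefore reduces the TPR by at most $2\,\mathrm{TV}(P,\bar P)$. We use this threshold test in the reference experiment.

**From the real to the reference experiment, $k>n^{1+\eta}$.** Applying (T3) to $|Y_1|^2$ gives

$$\pi_1(r\le2n^{\eta/8})\le\Pr\big(|Y_1|^2\le4kn^{-3\eta/4}\big)\le Cn^{-3\eta/(8d)}.$$

The reference test $U>n^{\eta/8}$ thus has FPR at most $Cn^{-c}$ and TPR at least $1-Cn^{-c}$. It matches every real test.

**Final formula.** The log-likelihood ratio in the reference experiment is $L+rU-r^2/2$. The test of minimum error is therefore $U>r/2-L/r$. Its two error probabilities are the expectations in (2). In the real experiment, the same threshold test is (3). ∎

### A.6 Proof of Theorem 4.2

**Separating the mean.** Let $\Sigma$ be the covariance of $\pi_1$, $\hat\mu$ the sample mean and $\hat\sigma$ the vector of sample standard deviations. An orthogonal change of basis in $\mathbb R^n$ gives independent $w_1,\dots,w_{n-1}\sim\mathcal N(0,\Sigma)$, independent of $\hat\mu$, such that

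$$x_1=\hat\mu+\sqrt{\tfrac{n-1}n}\,w_1,\qquad\sum_{i=1}^n(x_i-\hat\mu)(x_i-\hat\mu)^\top=\sum_{l=1}^{n-1}w_lw_l^\top.$$

The chain rule gives

$$I(x_1;\hat\mu,\hat\sigma)=\frac m2\log\frac n{n-1}+I(w_1;\hat\sigma).$$

Write $w_l=\Sigma^{1/2}G_l$. Let $\Theta_1,\dots,\Theta_m$ be a Hilbert–Schmidt orthonormal basis for the span of the matrices $\Sigma^{1/2}e_je_j^\top\Sigma^{1/2}$, where $e_j$ are the coordinate vectors. Let $\varphi(G)$ have coordinates $(G^\top\Theta_aG-\operatorname{tr}\Theta_a)/\sqrt2$. Then $\mathbb EA_1A_1^\top=2I$.

Observing $\hat\sigma$ is equivalent to observing $\varphi(G_1)+T$, where

$$T_a=\operatorname{tr}\big(\Theta_a(W-\nu I)\big)/\sqrt2,\qquad W=\sum_{l=2}^{n-1}G_lG_l^\top,\qquad\nu=n-2.$$

**Fisher information.** Put $q=\nu-m\ge4$. The Wishart density of $W$ is proportional to $(\det W)^{(q-1)/2}e^{-\operatorname{tr}W/2}$, and its extension by zero outside the positive definite cone is $C^1$. Integrating by parts in the direction $\sqrt2\,\Theta_a$ gives $\mathbb E\,\partial_ag(T)=-\mathbb E[g(T)\xi_a]$ for smooth compactly supported $g$, where

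$$\xi_a=\big((q-1)\operatorname{tr}(W^{-1}\Theta_a)-\operatorname{tr}\Theta_a\big)/\sqrt2.$$

For symmetric $\Theta$, the inverse Wishart moments [26] are

$$\mathbb EW^{-1}=\frac I{q-1},\qquad\operatorname{Var}\operatorname{tr}(W^{-1}\Theta)=\frac{2(\operatorname{tr}\Theta)^2+2(q-1)|\Theta|^2}{q(q-1)^2(q-3)}.$$

Bessel's inequality gives $\sum_a(\operatorname{tr}\Theta_a)^2\le m$. The score of $T_s=T+\sqrt sZ$ is $\mathbb E[\xi\mid T_s]$, so

$$J(T_s)\le\sum_a\mathbb E\xi_a^2\le\frac{m+m(q-1)}{q(q-3)}=\frac m{n-m-5}.$$

**Final bound.** Let $p$ be the smooth positive density of $T_s$. Given $\varphi(G_1)+T_s=z$, the law of $G_1$ has density proportional to $p(z-\varphi(\cdot))$ with respect to the standard Gaussian. The Gaussian logarithmic Sobolev inequality bounds relative entropy by half the relative Fisher information. Applying it and averaging over $z$ gives

$$I\big(G_1;\varphi(G_1)+T_s\big)\le\tfrac12\mathbb E\big|A_1^\top\nabla\log p(T_s)\big|^2=J(T_s).$$

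Letting $s\to0$, lower semicontinuity gives $I(w_1;\hat\sigma)\le m/(n-m-5)$. Finally, $D_{\rm KL}(P\|Q)=I(x_1;\hat\mu,\hat\sigma)+D_{\rm KL}(\pi_1\|\pi_0)$, and Pinsker's inequality gives the claim. ∎

### A.7 Proofs of the Corollaries

**Corollary 4.3.** Here $L=0$ almost surely, so (2) gives a minimum error of $\mathbb E\Phi(-r/2)+O(n^{-c})$. The function $z\mapsto\Phi(-\sqrt z/2)$ is strictly convex and $\mathbb Er^2=k/n$. Apply Jensen's inequality. ∎

**Corollary 4.4.** Under $\pi_1$, $|y|^2$ is a sum of $m$ independent terms of bounded variance. With $\bar r=\sqrt{k/n}$,

$$\mathbb E|r-\bar r|\le\mathbb E|r^2-\bar r^2|/\bar r\le C/\sqrt n.$$

Replacing $r$ by $\bar r$ thus changes the reference law under $H_1$ by $O(n^{-1/2})$ in total variation. What remains is a test between two Gaussians with a common covariance, at squared Mahalanobis distance $k/n+\sum_j\delta_j^2/\sigma_j^2$. Its minimum error is the stated expression. ∎

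**Corollary 4.5.** After standardizing, write the features as $v_j=\sqrt\rho\,g+\sqrt{1-\rho}\,g_j$, with independent standard Gaussians $g,g_1,\dots,g_m$. The linear statistics are uncorrelated with the squares and contribute a $\chi^2_m$ variable to $|y|^2$.

The squares have covariance $2(1-\rho^2)I+2\rho^2\mathbf 1\mathbf 1^\top$. The direction $\mathbf 1$ contributes a nonnegative term of mean one. Its orthogonal complement contributes

$$\frac1{2(1-\rho^2)}\sum_j\Big(v_j^2-\frac1m\sum_iv_i^2\Big)^2.$$

Given $g$, the $v_j^2$ are i.i.d. with variance $4\rho(1-\rho)g^2+2(1-\rho)^2$. The law of large numbers gives, in probability,

$$\frac{|y|^2}m\to1+\frac{2\rho g^2+1-\rho}{1+\rho}=\frac{2(1+\rho g^2)}{1+\rho}.$$

Let $r_\infty$ be the resulting limit of $r$. For $\rho>0$ it is unbounded and has $\mathbb Er_\infty^2=2\gamma$. Strict convexity, as in Corollary 4.3, gives the claim about the minimum error.

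Now fix an FPR $\alpha\in(0,1)$ and put $z=\Phi^{-1}(\alpha)$. By Theorem 4.1(i), the optimal TPR converges to that of the reference experiment with exposure $r_\infty$. For $\rho=0$ this is $\Phi(z+\sqrt{2\gamma})$. For $\rho>0$, fix $r_0>\sqrt{2\gamma}$. The test $U>-z$ has TPR at least $\Pr(r_\infty\ge r_0)\,\Phi(z+r_0)$. The ratio of this to $\Phi(z+\sqrt{2\gamma})$ tends to infinity as $\alpha\to0$. ∎
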